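\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\se}{\operatorname{se}}
\newcommand{\DM}{\Delta^{\mathrm{MAR}}}
\newcommand{\DF}{\Delta^{\mathrm{F}}}
\newcommand{\DS}{\Delta^{\mathrm{S}}}
\newcommand{\ex}[1]{\medskip\noindent\textbf{#1}\par\nopagebreak}

\title{One-sided validity of missing-at-random analyses\\ under missing-not-at-random dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primary analysis of a longitudinal trial usually assumes that outcomes are missing at random (MAR). Maruo et al.\ recently showed that the mixed model for repeated measures (MMRM) stays centered under missing-not-at-random (MNAR) dropout that is proportional between groups, provided that treatment has no effect at any visit. A confirmatory claim, however, concerns the sign and size of the effect at one visit. We show that this claim can also be protected. Suppose that treatment shifts the outcomes, observation is proportional, the observed outcomes are positively dependent, and retention satisfies a concavity condition met by logistic and probit lack-of-efficacy models of any strength. Then the nonparametric MAR analysis cannot overstate the effect of a treatment that is harmful at no visit. For strictly log-concave outcomes, a nonnegative MAR effect profile is a lower bound for the true profile. The concavity condition is necessary. We construct a flexible version of MMRM that gives asymptotically valid one-sided tests of pointwise null hypotheses and valid lower confidence limits. Testing visits in chronological order controls the familywise error rate for every effect profile, and no local power is lost relative to standard MMRM when the linear model fits. For standard MMRM we give two sufficient conditions for conservativeness and an example in which it fails.
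\end{abstract}

\section{Introduction}

Patients who are doing poorly tend to leave clinical trials, often before their deterioration is recorded. Such dropout is missing not at random (MNAR). Yet the usual primary analysis of a continuous longitudinal outcome, the mixed model for repeated measures (MMRM), is justified by the missing-at-random (MAR) assumption \citep{mall}. The worry that it may exaggerate benefit has led to deliberately pessimistic alternatives, such as reference-based imputation \citep{carp}. It is therefore important to know when the MAR analysis already errs on the safe side.

\citet{maruo} took a first step. They introduced the proportional observation condition, under which the observation probabilities of the groups, given the full outcome vector, differ only by constant factors. They proved that, with monotone missingness, the MMRM contrast then converges to zero if the groups have the same joint outcome distribution. As they emphasize, two questions remain. The hypothesis in a trial protocol is the pointwise null at the primary visit, which allows effects at earlier visits. In addition, a result under the global null says nothing about the estimate reported from a successful trial.

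Other work does not answer these questions. Robustness results for MMRM concern ignorable missingness \citep{wang,schuler}. \citet{mori} characterize a wider class of mechanisms under which MAR procedures remain exactly valid, and \citet{diaz} identifies longitudinal effects under self-censoring by means of shadow variables. Our concern is the case in which the MAR analysis is biased. For a single outcome, it is classical that selection can attenuate a regression effect and that log-concavity governs this phenomenon \citep{gold,heck}; \citet{jiang} determine the direction of selection bias for binary variables. The longitudinal problem has a further difficulty. The analysis adjusts for intermediate outcomes that are both affected by treatment and selectively observed. An effect at one visit therefore produces bias at later visits, and this bias need not point toward zero.

In this study we determine its direction. Theorem~\ref{thm:main} shows that a concavity condition on retention makes the MAR analysis conservative at every visit, for any number of visits and any size of benefit, and that this condition cannot be weakened. Theorem~\ref{thm:test} provides tests and confidence limits for all effect profiles. Its estimator is locally equivalent to MMRM when the linear model fits. Theorem~\ref{thm:std} treats the unmodified MMRM. Proofs are given in the appendices.

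\section{Direction of bias under a concave retention condition}

\subsection{General setting and concave retention condition}

Let $G=1$ denote control and $G=2$ treatment, each assigned with positive probability. The full response is $Y=(Y_0,\ldots,Y_T)^\top$, where the baseline $Y_0$ is always observed and larger values are better. Missingness is monotone, and $R\in\{0,\ldots,T\}$ is the last observed visit. We write $\bar y_t=(y_0,\ldots,y_t)^\top$ and $\partial_j=\partial/\partial y_j$, and $e_j$ is the unit vector for visit $j$. Inequalities between vectors or matrices are entrywise.

\begin{itemize}
\item[(A1)] \emph{Shift model.} The density of $Y$ is $f(y)=f_0(y_0)\prod_{t=1}^T f_t(y_t\mid\bar y_{t-1})>0$ in group 1 and $f(y-\delta)$ in group 2, with $\delta_0=0$.
\item[(A2)] \emph{Proportional observation.} For constants $c_{g,t}>0$ and $C^2$ functions $U_t$,
\[
\Pr(R\ge t\mid R\ge t-1,\,Y=y,\,G=g)=c_{g,t}\exp\{-U_t(\bar y_t)\}.
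\]
\item[(A3)] \emph{Concave retention.} $\partial_j\partial_tU_t\ge0$ for $1\le j\le t\le T$.
\end{itemize}

Condition (A1) is the MMRM model without normality, and $\delta_t$ is the treatment effect at visit $t$. Condition (A2) is the condition of \citet{maruo} for dropout that does not depend on future outcomes \citep{kmt}. To interpret (A3), note that $-\partial_tU_t$ is the slope of the log retention probability in the current outcome. The condition says that an improvement at the current or an earlier visit does not increase this slope.

We consider three analyses through their large-sample limits, assuming that the defining expectations are finite. Let $k_{g,t}(y\mid x)$ be the density of $Y_t$ given $\bar Y_{t-1}=x$, $R\ge t$ and $G=g$. Define
\[
v^{(g)}_{t,t}(\bar y_t)=y_t,\qquad
v^{(g)}_{t,j-1}(x)=\int v^{(g)}_{t,j}(x,y)\,k_{g,j}(y\mid x)\,dy\quad(j=t,\ldots,1).
\]
The \emph{MAR contrast} is $\DM_t=\E\{v^{(2)}_{t,0}(Y_0)-v^{(1)}_{t,0}(Y_0)\}$. It is the target of MAR imputation and of inverse probability weighting when their models for the observed data are correct \citep{rrz}.

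The other two analyses have a common form. Given predictors $q=(q_1,\ldots,q_T)$, define $\Delta=\Delta(q)$ by $\Delta_0=0$ and
\begin{equation}\label{eq:rec}
\Delta_t=\E\{Y_t-q_t(\bar Y_{t-1}-\bar\Delta_{t-1})\mid R\ge t,G=2\}
-\E\{Y_t-q_t(\bar Y_{t-1})\mid R\ge t,G=1\}.
\end{equation}
\emph{Standard MMRM}, with an unstructured covariance and visit-specific group and baseline effects, amounts to a least squares regression of $Y_t$ on group and $\bar Y_{t-1}$ at each visit \citep{anderson,tang}. Its limit $\DS$ is thus \eqref{eq:rec} with $q_t(x)=\beta_t^{*\top}x$, where $\beta_t^*$ is the limiting slope vector. We write $L^*$ for the unit lower triangular Cholesky factor of its limiting covariance matrix. The entries of $(L^*)^{-1}$ below the diagonal are $-\beta^*_{tj}$, $1\le j<t$.

\emph{Flexible MMRM} replaces the linear predictor by the observed control regression
\[
m_t(x)=\E(Y_t\mid\bar Y_{t-1}=x,\,R\ge t,\,G=1)=v^{(1)}_{t,t-1}(x),
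\]
and its limit is $\DF=\Delta(m)$. Removing earlier effects before predicting is an idea familiar from structural nested models \citep{robins}. Under MAR, $\DM=\DF=\delta$.

Our last condition involves only the observed data of the control group.
\begin{itemize}
\item[(A4)] \emph{Positive dependence.} For $j<t$, the prediction $v^{(1)}_{t,j}$ is nondecreasing in $y_1,\ldots,y_j$.
\end{itemize}
It holds if each $k_{1,t}$ is stochastically increasing in the post-baseline history. By monotone likelihood ratio, a sufficient condition is
\begin{equation}\label{eq:tp}
\partial_j\partial_t\log f_t\ \ge\ \partial_j\partial_tU_t\qquad(1\le j<t\le T).
\end{equation}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $\Delta$ be either $\DM$ or $\DF$.
\begin{itemize}
\item[(a)] Under (A3) and (A4), if $\delta_1,\ldots,\delta_t\ge0$, then $\Delta_t\le\delta_t$.
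\item[(b)] Suppose in addition that each $f_t(\cdot\mid x)$ is strictly log-concave. If $\delta_1,\ldots,\delta_{t-1}\ge0$ and $\delta_t<0$, then $\Delta_t<0$. Consequently, for every $\delta$,
\[
\Delta_1,\ldots,\Delta_t\ge0\quad\Longrightarrow\quad\delta_j\ge\Delta_j\ \text{ for all }j\le t.
\]
\item[(c)] Conversely, let $U_1,\ldots,U_T$ have bounded second derivatives and violate (A3) at visit $t$. Then there are a normal density $f$ satisfying (A4) and a profile $\delta\ge0$ for which $\Delta_t>\delta_t$.
\end{itemize}
\end{theorem}

Part (a) needs no distributional form and no bound on the strength of selection. It covers the pointwise null for a treatment whose early benefit has worn off by the primary visit. Part (b) replaces the sign condition on the unknown $\delta$ by one on the estimable $\Delta$. When that condition holds, no model in the class is compatible with a smaller effect than the MAR analysis reports. Parts (a) and (b) remain true if $c_{g,t}$ is a positive function of $\bar y_{t-1}$, so arbitrary group-specific MAR dropout may be added. The proof is in Appendix~\ref{app:main}.

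\subsection{Intuition and examples}

Losing poor responders inflates the means of both groups. An effective treatment moves patients to a region where retention depends less on the outcome, so the treated mean is inflated less. Positive dependence then carries this deficit forward to later visits without changing its sign.

\ex{Example 1: Logistic and probit retention.}
Let the retention probability be $c_{g,t}F(\alpha_t+ay_t+a'y_{t-1})$, as in \citet{dk}. If $F$ is the logistic or normal distribution function and $a,a'\ge0$, then (A3) holds because $\log F$ is concave. The baseline may enter with either sign. The normal, monotone scenarios of \citet{maruo} have this form after the outcome is standardized and its sign reversed, with $F=\Phi$, $a=1$, $a'=0.5$ and autoregressive correlation $0.8$. For $j=t-1$, the left side of \eqref{eq:tp} is $0.8/0.36$ and the right side is at most $0.5$. For smaller $j$ both vanish. Theorem~\ref{thm:main} therefore applies when any shift $\delta$ is added to those scenarios with the dropout model held fixed.

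\ex{Example 2: A transient effect.}
Let $T=2$, with an irrelevant baseline and normal outcomes having unit variances and correlation $\rho>0$. Retention is $\Phi(y_1)$ at visit 1, and nobody leaves later. A group with mean $\mu$ at visit 1 has observed mean $\mu+2^{-1/2}\Phi'(\mu/\sqrt2)/\Phi(\mu/\sqrt2)$, and all three analyses satisfy $\Delta_2-\delta_2=\rho(\Delta_1-\delta_1)$. Take the control mean to be 1 and $\delta_2=0$. An early benefit $\delta_1=0.5$ gives $\Delta_2\approx-0.10\rho$, whereas an early harm $\delta_1=-0.5$ gives $\Delta_2\approx0.13\rho$. Thus only one-sided validity is possible at the pointwise null, and the earlier visits matter.

\ex{Example 3: The sign condition in part (b) is sharp.}
Take any fitted normal MMRM with nonnegative slopes, residual variances $\sigma_t^{*2}$ and contrast $\Delta$. Fix $j<T$ with $L^*_{Tj}>0$, and $0<\omega\le1$. Let the true conditional laws be the fitted ones, except that at visit $j$ the conditional mean and variance are divided by $\omega$. Let dropout occur only at visit $j$, with retention $\exp\{-(1-\omega)y_j^2/(2\sigma_j^{*2})\}$. Completing the square shows that the observed conditional laws are exactly the fitted ones. Conditions (A1)--(A4) hold, and
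\[
\delta_T=\Delta_T+(\omega^{-1}-1)L^*_{Tj}\Delta_j .
\]
If $\Delta_j>0$, every value $\delta_T\ge\Delta_T$ is compatible with the fit. If $\Delta_j<0$, the fitted means and covariance imply no lower bound at all.

\section{Tests and confidence limits}

\subsection{Flexible MMRM}

For $M<\infty$, let $\mathcal Q$ be the class of predictors $q$ such that each $q_t$ is $C^2$ and nondecreasing in $x_1,\ldots,x_{t-1}$, and $q_t(0)$ and all first and second partial derivatives are bounded in absolute value by $M$. We use the following regularity condition.
\begin{itemize}
\item[(B)] $m\in\mathcal Q$; the second derivatives of each $U_t$ are bounded by $M$; each $f_t(\cdot\mid x)$ is $C^2$ with $-\partial_t^2\log f_t\ge\lambda>0$; and $\E\exp(a\|Y\|)<\infty$ for all $a$.
\end{itemize}
For normal outcomes and the models of Example 1, (A4) implies (B) for some $M$ and $\lambda$.

Subjects are independent and identically distributed. Following \citet{bickel}, we set aside $o(n)$ of them to fit $\hat m\in\mathcal Q$ and use the other $n$ for inference. For some prespecified $\eta_n\downarrow0$, we require
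\begin{equation}\label{eq:rate}
d(\hat m,m)=o_p(\eta_n),\qquad
d(q,m)^2=\sum_t\E\{(q_t-m_t)^2(\bar Y_{t-1})\mid R\ge t,G=1\}.
\end{equation}
The rate may be arbitrarily slow. For instance, the polynomial rates of least squares over sieves in smoothness classes \citep{vdg} suffice with $\eta_n=1/\log n$. No dropout model is fitted, and retention probabilities need not be bounded away from zero.

Let $\hat\Delta=(\hat\Delta_1,\ldots,\hat\Delta_T)^\top$ solve \eqref{eq:rec} with $q=\hat m$ and sample means in place of expectations. For its standard error, put $\pi_{gt}=\Pr(G=g,R\ge t)$, and let $\varepsilon_{gt}$ be the residual of group $g$ in \eqref{eq:rec}, centered given $G=g$ and $R\ge t$. Define
\begin{align*}
\psi_t&=\frac{1\{G=2,R\ge t\}}{\pi_{2t}}\,\varepsilon_{2t}-\frac{1\{G=1,R\ge t\}}{\pi_{1t}}\,\varepsilon_{1t},\\
D_{tj}&=\E\{\partial_jq_t(\bar Y_{t-1}-\bar\Delta_{t-1})\mid R\ge t,G=2\}\qquad(1\le j<t),
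\end{align*}
with $D_{tj}=0$ for $j\ge t$. For $w\in\mathbb R^T$, let $\se(w)^2$ be the plug-in estimate of $n^{-1}\Var\{w^\top(I-D)^{-1}\psi\}$. With $z_\alpha$ the upper $\alpha$ normal quantile, set
\[
\ell(w)=w^\top\hat\Delta-z_\alpha\se(w)-\eta_n\|\hat\Delta\|,\qquad \ell_t=\ell(e_t).
\]
The last term absorbs the error in $\hat m$. It is negligible for effects of order $n^{-1/2}$, the order at which trials are powered.

\begin{theorem}\label{thm:test}
Assume (A1)--(A3), (B) and \eqref{eq:rate}. Let $f$ and the dropout mechanism be fixed, and let $\delta=\delta^{(n)}$ be any bounded sequence.
\begin{itemize}
\item[(a)] If $\delta_1,\ldots,\delta_{t-1}\ge0$, then $\limsup\Pr\{\ell_t>\max(\delta_t,0)\}\le\alpha$. In particular, rejecting $H_t:\delta_t\le0$ when $\ell_t>0$ has asymptotic level $\alpha$ in the absence of earlier harm.
\item[(b)] The procedure that rejects $H_t$ when $\ell_1,\ldots,\ell_t$ are all positive has asymptotic familywise error rate at most $\alpha$, whatever the signs of the effects.
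\item[(c)] There is a constant $\Gamma$, computable from $T$, $M$ and $\lambda$, such that whatever the signs of the effects,
\[
\limsup\Pr\Big\{\min_{J\subseteq\{1,\ldots,t\}}\ell\Big(e_t+\Gamma\sum_{j\in J}e_j\Big)>\delta_t\Big\}\le\alpha .
\]
\item[(d)] If every $m_t$ is affine and $\delta=O(n^{-1/2})$, then $\ell_t$ differs by $o_p(n^{-1/2})$ from the lower confidence limit of standard MMRM, fitted to all subjects with model-based or Kenward--Roger standard errors.
\end{itemize}
\end{theorem}

Part (b) is a fixed-sequence test \citep{wk} whose order is dictated by the bias. Each rejection establishes the sign condition needed for the next test. In part (c), $\Gamma$ acts as a sensitivity parameter that guards only against harm. For fixed $\delta$ with $\DF_1,\ldots,\DF_t>0$, the minimum is attained at $J=\emptyset$ with probability tending to one.

Part (d) has two consequences. First, the flexible version costs no local power under the normal MAR model. Second, if the linear regressions fit the observed control data, the standard MMRM test itself has properties (a) and (b) for local effects, even when dropout is MNAR. The proof is in Appendix~\ref{app:test}.

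\subsection{Standard MMRM}

MNAR dropout usually makes the observed regressions nonlinear, even for normal outcomes. The next example shows that this can matter.

\ex{Example 4: Failure of the linear predictor.}
Let $T=2$, with an irrelevant baseline, no dropout at visit 1, and retention $\Phi(y_1)\Phi(y_2)$ at visit 2. There are normal outcomes satisfying (A1)--(A4), and effects $\delta_1>0=\delta_2$, for which $\DS_2>0$ (Appendix~\ref{app:std}). The one-sided type I error rate of standard MMRM then tends to one, while Theorem~\ref{thm:test}(a) applies to the flexible version.

\medskip
Standard MMRM is nevertheless conservative in two general situations. Let $Y$ be normal with nonsingular covariance $\Sigma$, and let $L$ be the unit Cholesky factor of the covariance of $(Y_1,\ldots,Y_T)$ given $Y_0$. Suppose that
\begin{equation}\label{eq:index}
U_t(\bar y_t)=h_t(a_t^\top\bar y_t),\qquad a_t\ge0,\qquad 0\le h_t''\le\kappa<\infty,
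\end{equation}
and write $Z_t=a_t^\top\bar Y_t$. This includes the models of Example 1.

\begin{theorem}\label{thm:std}
Assume (A1), (A2), normality and \eqref{eq:index}.
\begin{itemize}
\item[(a)] Suppose that $a_{tt}>0$ and $L_{tj}>0$ for $1\le j\le t\le T$, and that $\Pr(R=T\mid G=g)\ge p>0$ in both groups. There is $\kappa_0>0$, depending only on $\Sigma$, the $a_t$ and $p$, such that for $\kappa\le\kappa_0$ the conclusions of Theorem~\ref{thm:main}(a) and (b) hold for $\DS$.
\item[(b)] For any $\kappa$ and any $\delta$, we have $\delta\ge\DS$ if $L^*\ge0$ and, for all $1\le j\le t\le T$, the following hold among subjects with $R\ge t$:
\begin{itemize}
\item[(i)] $Z_j$ is stochastically at least as large in group 2 as in group 1;
\item[(ii)] in each group, $\Cov(Y_i,1\{Z_j>c\})\ge0$ for all $0\le i\le t$ and all $c$.
\end{itemize}
\end{itemize}
\end{theorem}

Part (a) covers the pointwise null and effects of any size, provided that the curvature of retention is small enough. Part (b) allows selection of any strength. Given the indices $Z_j$, its conditions concern only observed data. When dropout is driven by the current outcome, $Z_j=Y_j$, and (i) asks that the treated outcome distributions lie to the right of the control distributions. In that case, suppose also that $\Sigma$ is stationary first-order autoregressive or compound symmetric, with positive correlation. The retained outcomes are then associated \citep{kr}, which gives (ii). For a constant benefit, the likelihood ratio of the post-baseline outcomes is increasing, which gives (i).

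The MMRM estimator is a smooth function of sample moments. Hence, whenever $\DS_t\le\delta_t$, its lower limit with a nonparametric delta-method standard error is asymptotically valid for $\delta_t$. The proof of Theorem~\ref{thm:std} is in Appendix~\ref{app:std}.

\section{Discussion}

We have shown that proportional observation, combined with concave retention and positive dependence, protects the claims that a superiority trial actually makes. The MAR analysis is biased, but it understates a benefit, and a transient benefit does not create a favorable result at the final visit. This gives one-sided answers to the questions on pointwise nulls and on estimation left open by \citet{maruo}.

The results also show where sensitivity analysis is most needed. Within the class studied here, the warning sign is apparent harm at an early visit. Outside it, one danger is dropout driven by the latest change $y_t-y_{t-1}$, which violates (A3) in logistic and probit models. Another is a group difference in how retention depends on the unobserved outcome. When treatment has an effect, excluding this difference is a substantive clinical assumption. The guarantees do not extend to two-sided or noninferiority tests, for which attenuation can itself cause an error.

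There are further limitations. We assumed two groups, monotone missingness and a shift model, and $\delta$ is the effect on the outcomes that would have been seen without dropout. The inference results are asymptotic, and we have not studied finite-sample choices of $\hat m$ and $\eta_n$. The constants $\Gamma$ and $\kappa_0$ come from worst-case bounds and have not been optimized.

In summary, for a broad class of lack-of-efficacy mechanisms, an MAR analysis that favors treatment at every visit is already conservative, and an additional penalty for such dropout is not needed to support a claim of benefit.

\appendix
\section{Proof of Theorem 1}\label{app:main}

Put $S_t=U_1+\cdots+U_t$. By (A2), $e^{-S_t}$ is bounded. Let $P_t^\delta$ be the law with density proportional to $f(\bar y_t)\exp\{-S_t(\bar y_t+\bar\delta_t)\}$, and let $\E_t^\delta$ be its expectation. Given $R\ge t$, the law of $\bar Y_t$ in group 1 is $P_t^0$, and the law of $\bar Y_t-\bar\delta_t$ in group 2 is $P_t^\delta$. Under $P_t^\delta$, write $X$ for the coordinates before visit $t$. The last coordinate has conditional density
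\[
k_t^\delta(y\mid x)\propto f_t(y\mid x)\exp\{-U_t((x,y)+\bar\delta_t)\},
\]
whose mean we denote by $m_t^\delta(x)$. Thus $k_t^0=k_{1,t}$ and $m_t^0=m_t$. With $b=\delta-\Delta(q)$, recursion \eqref{eq:rec} becomes
\begin{equation}\label{eq:b}
b_t=\E_t^\delta\{q_t(X+\bar b_{t-1})-m_t^\delta(X)\}-\E_t^0\{q_t(X)-m_t(X)\}.
\end{equation}
Define $v^\delta_{t,j}$ in the same way as $v^{(g)}_{t,j}$, using the kernels $k_j^\delta$. A change of variables gives
\begin{equation}\label{eq:mar}
\DM_t=\delta_t+\E\{v^\delta_{t,0}(Y_0)-v^0_{t,0}(Y_0)\}.
\end{equation}

We use the following form of the inequality of \citet{bl}, denoted (BL). If a density is $e^{-H}$ and all eigenvalues of $\nabla^2H$ are at least $\lambda>0$, then $\Var(g)\le\lambda^{-1}\E\|\nabla g\|^2$.

\begin{lemma}\label{lem:one}
Assume (A3). If $\bar\delta_t\ge0$, then $k_t^\delta(\cdot\mid x)$ is stochastically no larger than $k_t^0(\cdot\mid x)$. If $\bar\delta_{t-1}\ge0$, $\delta_t<0$ and $f_t(\cdot\mid x)$ is strictly log-concave, then $\delta_t+m_t^\delta(x)<m_t(x)$.
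\end{lemma}

\begin{proof}
In the first case,
\[
\frac{\partial}{\partial y}\log\frac{k_t^\delta(y\mid x)}{k_t^0(y\mid x)}
=-\sum_{j=1}^t\delta_j\int_0^1\partial_j\partial_tU_t((x,y)+s\bar\delta_t)\,ds\le0,
\]
and a nonincreasing likelihood ratio implies the stochastic order. In the second case, let $\delta'$ be $\delta$ with $\delta_t$ replaced by zero. The density $k_t^\delta(y-\delta_t\mid x)$ has mean $\delta_t+m_t^\delta(x)$. Its ratio to $k_t^{\delta'}(y\mid x)$ is proportional to $f_t(y+|\delta_t|\mid x)/f_t(y\mid x)$, which is strictly decreasing. Hence $\delta_t+m_t^\delta<m_t^{\delta'}\le m_t$.
\end{proof}

\emph{Parts (a) and (b) for $\DF$.} For $q=m$, the last term of \eqref{eq:b} vanishes. If $\bar b_{t-1}\ge0$, then (A4) gives $m_t(X+\bar b_{t-1})\ge m_t(X)$. If also $\bar\delta_t\ge0$, the first statement of Lemma~\ref{lem:one} gives $b_t\ge0$, and (a) follows by induction. If $\bar\delta_{t-1}\ge0$ and $\delta_t<0$, then $\bar b_{t-1}\ge0$ by (a). The second statement of the lemma gives $b_t>\delta_t$, that is, $\DF_t<0$.

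\emph{Parts (a) and (b) for $\DM$.} Let $1\le j<t$ and $\bar\delta_j\ge0$, and suppose that $c+v^\delta_{t,j}\le v^0_{t,j}$ for a constant $c$. By (A4) and Lemma~\ref{lem:one},
\[
c+v^\delta_{t,j-1}\le\int v^0_{t,j}\,k_j^\delta\,dy\le\int v^0_{t,j}\,k_j^0\,dy=v^0_{t,j-1},
\]
and strict inequality is preserved. The lemma starts this backward induction at $j=t-1$, with $c=0$ in (a), and with $c=\delta_t$ and strict inequality in (b). Now apply \eqref{eq:mar}.

For the last assertion of (b), suppose that $\Delta_1,\ldots,\Delta_t\ge0$. If some $\delta_j$ with $j\le t$ were negative, the first such index would have $\Delta_j<0$. Hence $\bar\delta_t\ge0$, and (a) applies. These arguments use only the kernels, which do not change if $c_{g,t}$ depends on $\bar y_{t-1}$.

\emph{Part (c).} Suppose that $\partial_j\partial_tU_t(\bar\mu_t)<0$ for some point $\mu$ and some $1\le j\le t$. Choose $\delta$ to be a small positive multiple of $e_j$, so that
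\[
\gamma=\partial_tU_t(\bar\mu_t)-\partial_tU_t(\bar\mu_t+\bar\delta_t)>0 .
\]
Let $f_s$ be normal with mean $\nu_s(x)=\mu_s+\sum_{i<s}(x_i-\mu_i)$ and variance $\sigma_s^2$, where $\sigma_s=\sigma$ for $s<t$ and $\sigma_s=\tau$ for $s\ge t$. For small $\sigma$ and $\tau$, \eqref{eq:tp} holds, and (BL) shows that $k_s^\delta$ has variance at most $2\sigma_s^2$. Since $\partial_sU_s$ is Lipschitz, integration by parts gives
\begin{equation}\label{eq:small}
m_s^\delta(x)-\nu_s(x)=-\sigma_s^2\int\partial_sU_s((x,y)+\bar\delta_s)\,k_s^\delta(y\mid x)\,dy=O\{\sigma_s^2(1+\|x\|)\}.
\end{equation}
The same statements hold with $\delta$ replaced by zero. Therefore $(m_t^\delta-m_t)(\bar\mu_{t-1})=\tau^2\{\gamma+o(1)\}$ as $\tau\to0$. Fix $\tau$ so that this is positive, and let $\sigma\to0$.

By \eqref{eq:small} and the variance bound, the history before visit $t$ converges in $L^1$ to $\bar\mu_{t-1}$ under both sequences of kernels. Likewise, $X\to\bar\mu_{s-1}$ in $L^1$ under $P_s^\delta$ for $s\le t$, because the density of $P_s^\delta$ is bounded by a fixed multiple of $f$. Then \eqref{eq:b} with $q=m$ and \eqref{eq:small} give $b_s\to0$ for $s<t$. The functions $m_t$ and $m_t^\delta$ are continuous, grow at most linearly, and do not depend on $\sigma$. Hence, for both contrasts, $\Delta_t-\delta_t\to(m_t^\delta-m_t)(\bar\mu_{t-1})>0$. \qed

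\section{Proof of Theorem 2}\label{app:test}

Vectors and matrices are now indexed by $1,\ldots,T$. The letter $K$ denotes constants that are uniform over $q\in\mathcal Q$ and over $\delta$ in a bounded set.

\begin{lemma}\label{lem:W}
For $q\in\mathcal Q$,
\[
\Delta(q)=(I-W)\delta+r,\qquad \|r\|\le K\|\delta\|\,d(q,m),
\]
where $W=W(q,\delta)\ge0$ is lower triangular and bounded, and $W_{tt}\le M/(M+\lambda)$. The entries of $V=(I-W)^{-1}-I$ lie in $[0,\Gamma]$, where $\Gamma$ depends only on $T$, $M$ and $\lambda$.
\end{lemma}

\begin{proof}
Rewrite \eqref{eq:b} as
\[
b_t=\E_t^\delta\{q_t(X+\bar b_{t-1})-q_t(X)\}+\E_t^\delta(m_t-m_t^\delta)+(\E_t^\delta-\E_t^0)(q_t-m_t).
\]
The first term is $\sum_{j<t}A_{tj}b_j$, where $A_{tj}\in[0,M]$ is an average of $\partial_jq_t$. Differentiating $m_t^{s\delta}$ in $s$ shows that the second term is $\sum_{j\le t}B_{tj}\delta_j$, where $B_{tj}$ is an average over $x$ and $s\in[0,1]$ of
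\[
\Cov\{y,\ \partial_jU_t((x,y)+s\bar\delta_t)\},\qquad y\sim k_t^{s\delta}(\cdot\mid x).
\]
By (A3) and (B), this covariance lies between $0$ and $M\Var(y)$, and $\Var(y)\le1/\lambda$ by (BL). For $j=t$, integration by parts gives
\[
1=\Cov(y,-\partial_t\log f_t)+\Cov(y,\partial_tU_t)\ge(\lambda/M+1)\Cov(y,\partial_tU_t).
\]
Thus $0\le B_{tj}\le M/\lambda$ and $B_{tt}\le M/(M+\lambda)$.

Next, $|S_t(y+\bar\delta_t)-S_t(y)|\le K\|\delta\|(1+\|y\|)$, and $P_t^0$ has all exponential moments. So $dP_t^\delta/dP_t^0-1$ has $L^2(P_t^0)$ norm at most $K\|\delta\|$. By the Cauchy--Schwarz inequality, the third term is at most $K\|\delta\|d(q,m)$ in absolute value.

Solving for $b$ gives the representation with $W=(I-A)^{-1}B$. Both $(I-A)^{-1}=\sum_{k\ge0}A^k$ and $V=\sum_{k\ge1}W^k$ are nonnegative and increasing in the entries of $A$ and $B$. Take $\Gamma$ to be the largest entry of $V$ when all these entries equal their upper bounds.
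\end{proof}

\emph{Asymptotic normality.} Condition on the training sample, and put $q=\hat m$ and $\theta=\Delta(q)$. The vector $\theta$ is bounded, the $\pi_{gt}$ are bounded away from zero, and the residuals have uniformly bounded moments of all orders. Because $q_t$ has bounded second derivatives, Taylor expansion of the sample recursion gives, by induction on $t$,
\[
\hat\Delta_t-\theta_t=\frac1n\sum_{i=1}^n\psi_{t,i}+\sum_{j<t}D_{tj}(\hat\Delta_j-\theta_j)+O_p(n^{-1}),
\]
uniformly in $q$ and $\delta$.

Let $w$ be bounded, possibly depending on the training sample, with $w_t\ge1$ and $w_j=0$ for $j>t$. Given $G=1$, $R\ge t$ and $\bar Y_{t-1}$, the variable $w^\top(I-D)^{-1}\psi$ equals $-w_tY_t/\pi_{1t}$ plus a constant. Its variance is therefore bounded away from zero. The moment bounds make the plug-in variance uniformly consistent, and Lyapunov's theorem gives $w^\top(\hat\Delta-\theta)/\se(w)\to N(0,1)$ in distribution.

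Put $\tilde\theta=(I-W)\delta=\theta-r$. Lemma~\ref{lem:W} and \eqref{eq:rate} give $\|\delta\|\le K(\|\theta\|+\|r\|)$ and $\|r\|=o_p(\eta_n)\|\delta\|$. Hence $\|r\|=o_p(\eta_n)\|\theta\|$, and $w^\top r\le\eta_n\|\hat\Delta\|+o_p(n^{-1/2})$. It follows that
\begin{equation}\label{eq:cover}
\limsup\Pr\{\ell(w)>w^\top\tilde\theta\}\le\alpha .
\end{equation}

\emph{Part (a).} If the earlier effects are nonnegative, then $\tilde\theta_t\le(1-W_{tt})\delta_t\le\max(\delta_t,0)$. Apply \eqref{eq:cover} with $w=e_t$.

\emph{Part (b).} Let $t$ be the first visit at which $H_t$ is true. Passing to subsequences, we may assume that $t$ does not depend on $n$. Any false rejection requires $\ell_t>0$, and all earlier effects are positive, so (a) applies.

\emph{Part (c).} Let $J=\{j\le t:\tilde\theta_j<0\}$. Since $\delta=(I+V)\tilde\theta$, we have $\delta_t\ge\tilde\theta_t+\Gamma\sum_{j\in J}\tilde\theta_j$. Apply \eqref{eq:cover} with $w=e_t+\Gamma\sum_{j\in J}e_j$.

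\emph{Part (d).} Let $\beta_t$ be the slope vector of $m_t$, and put $\varepsilon_t=Y_t-m_t(\bar Y_{t-1})$ and $g_t=\hat m_t-m_t$. Write $\mathbb D_t$ for the treated-minus-control difference of sample means among subjects with $R\ge t$.

By the Arzel\`a--Ascoli theorem, $\mathcal Q$ is relatively compact for local uniform convergence of functions and gradients. Since $P_t^0$ has full support, \eqref{eq:rate} implies that $g_t$ and $\nabla g_t$ tend to zero locally uniformly, in probability. Also, $\nabla g_t$ is bounded and $g_t$ grows at most linearly. The population value of $\mathbb D_tg_t$ is therefore
\[
\E_t^\delta\{g_t(X+\bar\delta_{t-1})-g_t(X)\}+(\E_t^\delta-\E_t^0)g_t=o_p(n^{-1/2}),
\]
and its sampling error is $o_p(n^{-1/2})$ as well. Since $\hat\Delta=O_p(n^{-1/2})$, Taylor expansion gives
\[
\hat\Delta_t=\mathbb D_t\varepsilon_t+\sum_{j<t}\beta_{tj}\hat\Delta_j+o_p(n^{-1/2}).
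\]
Standard MMRM satisfies the same recursion, because its slopes converge to $\beta_t$ and $\mathbb D_t\bar Y_{t-1}=O_p(n^{-1/2})$. Restoring the $o(n)$ training subjects changes $\mathbb D_t\varepsilon_t$ by $o_p(n^{-1/2})$. So the two estimators agree up to $o_p(n^{-1/2})$, and $\eta_n\|\hat\Delta\|=o_p(n^{-1/2})$.

At $\delta=0$ and $q=m$, the $\psi_t$ are uncorrelated, since $\E(\varepsilon_t\mid\bar Y_{t-1},R\ge t,G)=0$. Hence
\[
n\se(e_t)^2\ \xrightarrow{p}\ \sum_{j\le t}(L^*_{tj})^2\,\E_j^0(\varepsilon_j^2)\,(\pi_{1j}^{-1}+\pi_{2j}^{-1}),
\]
with the right side evaluated at $\delta=0$. By the closed forms in \citet[equations (7)--(10)]{tang}, this is also the limit of $n$ times the model-based and Kenward--Roger variances. \qed

\section{Proof of Theorem 3 and Example 4}\label{app:std}

Let $\Sigma_t=\Cov(\bar Y_t\mid G)$, and let $C_t$ be the pooled within-group covariance of $\bar Y_t$ given $R\ge t$. The vectors $a_j$ are padded with zeros as needed. The residual vector $u_t^*=(-\beta_t^{*\top},1)^\top$ equals $\sigma_t^{*2}C_t^{-1}e_t$, where $\sigma_t^{*2}>0$ is the limiting residual variance. By \eqref{eq:b},
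\begin{equation}\label{eq:xi}
\delta-\DS=L^*\xi,\qquad \xi_t=-u_t^{*\top}(\E_t^\delta-\E_t^0)\bar Y_t .
\end{equation}
Let $\E_g$ and $\Cov_g$ refer to group $g$ given $R\ge t$, and let $\mu^{(g)}$ be the full-data mean. The corresponding density is a normal density multiplied by $e^{-S_t}$ and normalized. Integration by parts gives
\[
\E_g\bar Y_t=\bar\mu_t^{(g)}-\Sigma_t\E_g\nabla S_t,\qquad
I=\Cov_g(\bar Y_t)\Sigma_t^{-1}+\Cov_g(\bar Y_t,\nabla S_t).
\]
Pooling the second identity over the groups yields
\begin{equation}\label{eq:N}
C_t\Sigma_t^{-1}=I-N_t,
\end{equation}
where $N_t$ is the pooled value of $\Cov_g(\bar Y_t,\nabla S_t)$, and $\nabla S_t=\sum_{j\le t}a_jh_j'(Z_j)$.

\emph{Part (b).} These identities give the exact formula
\[
\xi_t=\sigma_t^{*2}\,(\E_2\nabla S_t-\E_1\nabla S_t)^\top(I-N_t)^{-1}e_t .
\]
Each $h_j'$ is nondecreasing, so (i) gives $\E_2\nabla S_t\ge\E_1\nabla S_t$. By (ii),
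\[
\Cov_g\{Y_i,h_j'(Z_j)\}=\int h_j''(c)\Cov_g(Y_i,1\{Z_j>c\})\,dc\ge0,
\]
so $N_t\ge0$. A product of two positive definite matrices has positive eigenvalues. Hence \eqref{eq:N} shows that all eigenvalues of $N_t$ are real and less than one. By the Perron--Frobenius theorem, the spectral radius of a nonnegative matrix is itself an eigenvalue, so it is less than one here. Therefore $(I-N_t)^{-1}=\sum_{k\ge0}N_t^k\ge0$ and $\xi\ge0$. The result follows from \eqref{eq:xi} and $L^*\ge0$.

\emph{Part (a).} All $O(\kappa)$ terms below have constants depending only on $\Sigma$, the $a_j$ and $p$. By (BL), $N_t=O(\kappa)$. Thus \eqref{eq:N} gives $C_t=\Sigma_t+O(\kappa)$, and so
\[
L^*=L+O(\kappa),\qquad \Sigma_tu_t^*=\sigma_t^2e_t+O(\kappa),
\]
where $\sigma_t^2=\Var(Y_t\mid\bar Y_{t-1},G)$. Differentiating $\E_t^{s\delta}\bar Y_t$ in $s$ gives
\begin{equation}\label{eq:path}
\xi_t=\sum_{j\le t}(a_j^\top\delta)\int_0^1\Cov_t^{s\delta}\{u_t^{*\top}\bar Y_t,\ h'_{j,s}(Z_j)\}\,ds,
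\qquad h'_{j,s}(z)=h_j'(z+sa_j^\top\delta).
\end{equation}

Write $\bar Y_t=\varrho Z_j+Q\zeta$, where $\varrho=\Sigma_ta_j/(a_j^\top\Sigma_ta_j)$ and, under $f$, the vector $\zeta$ is normal with identity covariance and independent of $Z_j$. Under $P_t^{s\delta}$,
\[
\frac{d}{dz}\E(\zeta\mid Z_j=z)=-\Cov\{\zeta,\ \varrho^\top\nabla S_t(\bar Y_t+s\bar\delta_t)\mid Z_j=z\}.
\]
This is $O(\kappa)$ by (BL), because $S_t$ is convex and $\nabla^2S_t=O(\kappa)$. Uniformly in $z$ and $s$, the function $z\mapsto\E(u_t^{*\top}\bar Y_t\mid Z_j=z)$ therefore has derivative
\[
\gamma_j1\{t=j\}+O(\kappa),\qquad \gamma_j=\sigma_j^2a_{jj}/(a_j^\top\Sigma_ja_j)>0 .
\]
For independent copies $Z$ and $Z'$,
\begin{equation}\label{eq:pair}
\Cov\{g(Z),h'_{j,s}(Z)\}=\tfrac12\E\big[\{g(Z)-g(Z')\}\{h'_{j,s}(Z)-h'_{j,s}(Z')\}\big].
\end{equation}
Since $h'_{j,s}$ is nondecreasing, the integral in \eqref{eq:path} equals $[\gamma_j1\{t=j\}+O(\kappa)]H_{tj}$, where
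\[
H_{tj}=\int_0^1\Cov_t^{s\delta}\{Z_j,h'_{j,s}(Z_j)\}\,ds\ge0,\qquad H_{tj}=O(\kappa).
\]

It remains to compare $H_{tj}$ with $H_{jj}$. Normalize $\inf h_j=0$, so that $c_{g,j}\le1$. The function $s\mapsto\int f(y)e^{-S_T(y+s\delta)}dy$ is at least $p$ at $s=0$ and $s=1$. Marginals of log-concave functions are log-concave \citep{prek}, so it is at least $p$ on $[0,1]$. Hence the density of $\bar Y_j$ under $P_t^{s\delta}$ is at most $1/p$ times its density under $P_j^{s\delta}$. Applying \eqref{eq:pair} with $g(z)=z$ gives $H_{tj}\le p^{-2}H_{jj}$. Substitution in \eqref{eq:xi} now yields
\[
\delta_t-\DS_t=\sum_{j\le t}(a_j^\top\delta)\,H_{jj}\,\{L_{tj}\gamma_j+O(\kappa)\}.
\]
For small enough $\kappa$, every factor in braces is positive. Then $\DS=(I-W)\delta$ with $W\ge0$ lower triangular and $W_{tt}=O(\kappa)<1$. Thus $\bar\delta_{t-1}\ge0$ implies $\DS_t\le(1-W_{tt})\delta_t$, which gives the conclusions of Theorem~\ref{thm:main}(a) and (b). \qed

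\medskip
\emph{Verification of Example 4.} Let the skew-normal density $2\Phi'(y)\Phi(y)$ have mean $a$, variance $v$ and third central moment $w$, which is nonzero. For small $\gamma>0$, take
\[
f(y_1,y_2)\propto\exp\{-(y_1^2+y_2^2)/2+\gamma(y_1-a)(y_2-a)\}.
\]
Conditions (A3) and \eqref{eq:tp} hold. Control completers follow the product of two skew-normal laws tilted by $\exp\{\gamma(y_1-a)(y_2-a)\}$. Expanding the exponential shows that their covariance matrix $C$ satisfies
\[
C_{11}=C_{22}=v+O(\gamma^2),\qquad C_{12}=\gamma v^2+\tfrac12\gamma^2w^2+O(\gamma^3).
\]
Hence $-(C^{-1})_{12}=\gamma+\gamma^2w^2/(2v^2)+O(\gamma^3)$, which exceeds $\gamma$ when $\gamma$ is small. Fix such a $\gamma$, and let $\delta_2=0$. The law of treated completers is the control law tilted by $\exp\{\delta_1(y_1-\gamma y_2)\}$, so the difference of completer means is $\delta_1C(1,-\gamma)^\top+O(\delta_1^2)$. Since $\DS_1=\delta_1$ and $u_2^*=\sigma_2^{*2}C^{-1}e_2+O(\delta_1)$, recursion \eqref{eq:rec} gives
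\[
\DS_2=\delta_1\sigma_2^{*2}\{-(C^{-1})_{12}-\gamma\}+O(\delta_1^2),
\]
which is positive for small $\delta_1>0$. \qed

\end{document}
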